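# Learning curves for continual learning with arbitrary sample sizes: Imbalance changes the scaling law

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network that learns one target from a sequence of tasks can get worse as it sees more data. Karakida and Akaho discovered this self-knowledge forgetting with the replica method and traced it to unbalanced sample sizes. In their two-task analysis it costs a constant factor. We characterize the learning curve for every number of tasks and every sequence of sample sizes. The results are non-asymptotic and hold for the neural tangent kernel of deep ReLU networks on a sphere of fixed dimension $d\ge3$, with no replica or Gaussian-feature assumption. The noiseless error is a power of an effective training time, multiplied by the exponential of an explicit *imbalance* of the schedule. Our upper and lower bounds differ only in a prefactor and in the constant multiplying the imbalance. As a consequence, geometrically growing tasks worsen the scaling exponent. Geometrically shrinking tasks multiply the error by a power of the sample size and make overfitting catastrophic. Both effects disappear if the two largest tasks are placed at the two ends. Finally, when the model must be accurate throughout a stream of $n$ samples, the best schedule loses a factor of order exactly $\log n$ in sample size against joint training.

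## 1 Introduction

A basic question in continual learning is when further training helps a model and when it hurts. Karakida and Akaho (2022) showed that the question is nontrivial even if all tasks share one input distribution and one target. They worked in the neural tangent kernel (NTK) regime, where each task is fitted exactly, starting from the previous model. Their replica calculation predicts steady improvement for equal sample sizes, and deterioration by a constant factor for two tasks of very different sizes. For longer unbalanced sequences they obtained a recursion and observed non-monotonic curves in experiments.

This leaves open what "balanced" should mean for a long sequence, whether the losses accumulate, and how a stream should be divided into tasks. We answer these questions for the ReLU NTK itself.

First, we bound the learning curve of every schedule from both sides (Section 4). On $\mathbb S^d$, a task with $N_k$ samples supplies a training time $\tau_k=N_k^{1+1/d}$. With $\beta=(d+2)/(d+1)$, the error is governed by three numbers:
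$$
T=\sum_{k=1}^K\tau_k,\qquad
\Phi^\uparrow=\sum_{k=1}^K\Big(\frac{\tau_k}{\tau_1+\dots+\tau_k}\Big)^{\beta},\qquad
\Phi^\downarrow=\sum_{k=1}^K\Big(\frac{\tau_k}{\tau_k+\dots+\tau_K}\Big)^{\beta}. \tag{1}
$$
For the random targets of Karakida and Akaho, the noiseless error is $T^{-\beta}$ times a factor exponential in $\Phi^\uparrow+\Phi^\downarrow$. For arbitrary targets, forgetting is bounded if and only if $\Phi^\downarrow$ is bounded.

Second, we show that imbalance changes scaling exponents (Sections 4.2 and 4.3). For example, if each task doubles the sample size, sequential training is polynomially worse than discarding the model and fitting the last task from scratch. Reordering the tasks removes the loss (Section 4.1).

Finally, we find the best division of a stream into tasks, up to a constant factor (Section 5). Constant sizes and doubling both lose a power of $n$. The optimal task size is about a fraction $(\log n)^{-(d+1)}$ of the data seen so far.

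## 2 Related work

**Method of analysis.** Replica learning curves for kernels (Bordelon et al., 2020) rest on a Gaussian approximation. In fixed dimension, such calculations predict that ReLU NTK interpolation has bounded, or tempered, noise variance (Mallinar et al., 2022). Rigorous single-task results include constant lower bounds (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023) and nearly tempered upper bounds (Barzilai and Shamir, 2024). We borrow the use of disjoint bump functions from Rakhlin and Zhai and from Buchholz. Our low-frequency estimate is a random-design form of superconvergence (Schaback, 2018).

Iterating over tasks requires more than a bound on the risk. We must know at which frequencies the error lies, and we cannot afford a logarithmic loss at each step.

**Continual learning.** The NTK formulation is due to Bennani et al. (2020) and Doan et al. (2021). The closest work is Karakida and Akaho (2022), whose setting and terminology we use. Exact risks are known for isotropic Gaussian features (Lin et al., 2023), and for a fixed number of well-conditioned tasks in the proportional limit (Zhao et al., 2025). Evron et al. (2025) and Attia et al. (2025) prove worst-case rates for identically distributed tasks. Like Agaskar et al. (2014) and Evron et al., we track second moments of products of random projections. The harm from warm starts that we find occurs in a linear model with fresh data, so it differs from the effect observed by Ash and Adams (2020).

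**Scaling laws for SGD.** Tasks of size one are steps of SGD, for which the exponent $\beta$ is known (Berthier et al., 2020). Renewal equations for the risk are standard there (Paquette et al., 2021) and have been used to study learning-rate and batch-size schedules (Li et al., 2025; Wang et al., 2026). We also use a renewal expansion. Interpolation has no step size with which to make its feedback term small, and this feedback produces the exponential factor in our results.

## 3 Preliminaries

### 3.1 Neural tangent kernel regime

Fix $d\ge3$. Inputs are uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, and $\|\cdot\|$ is the $L^2$ norm of the uniform probability measure. Let $\Pi_\ell$ project onto the spherical harmonics of degree $\ell$, a space of dimension $D_\ell\asymp(1+\ell)^{d-1}$. We assume only that $\Theta$ is a dot-product kernel with eigenvalues
$$
\eta_\ell\asymp(1+\ell)^{-(d+1)}\qquad(\ell\ge0). \tag{2}
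$$
Put $t_\ell=1/\eta_\ell$. The reproducing kernel Hilbert space $\mathcal H$ has norm $\|f\|_{\mathcal H}^2=\sum_\ell t_\ell\|\Pi_\ell f\|^2$, equivalent to the Sobolev norm of order $(d+1)/2$.

Bietti and Bach (2021, Corollary 3 and Section 3.3) prove (2) for large $\ell$ for the NTK of bias-free fully connected ReLU networks of any depth $L\ge3$, and for the Laplace kernel. The remaining eigenvalues are positive too. Indeed, these kernels are power series in $x^\top y$ with nonnegative coefficients, infinitely many of each parity being positive.

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $\Theta$. We write
$$
\alpha=1+\tfrac1d,\qquad\theta=\tfrac1{d+1},\qquad\beta=1+\theta,\qquad\text{so that}\qquad\alpha\beta=1+\tfrac2d,\quad\beta+\tfrac1\alpha=2 .
$$

**Sequential training.** Task $k$ has $N_k\ge1$ fresh independent inputs $X_k$. Its labels are $\bar f(X_k)+\varepsilon_k$, with independent centered noise of variance $\sigma^2$. Starting from $f_0=0$, the model is
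$$
f_k=f_{k-1}+\Theta(\cdot,X_k)\,\Theta(X_k,X_k)^{-1}\big(\bar f(X_k)+\varepsilon_k-f_{k-1}(X_k)\big).
$$
The generalization error is $E_K(\bar f)=\mathbb E\|\bar f-f_K\|^2$.

We write $E_K$ for its average over the random target of Karakida and Akaho. This target has independent $\mathcal N(0,\eta_\ell)$ coefficients in an $\mathcal H$-orthonormal basis of harmonics, so $\mathbb E\|\Pi_\ell\bar f\|^2=D_\ell\eta_\ell^2$.

### 3.2 Spectral description of single-task training

Let $P_X$ be the orthogonal projection in $\mathcal H$ onto the functions vanishing on $X$. A noiseless task replaces the error $f$ by $P_Xf$. For a harmonic $f$ of degree $\ell$ with $\|f\|_{\mathcal H}=1$, define
$$
q_\ell=\mathbb E\|P_Xf\|_{\mathcal H}^2,\qquad p_\ell=1-q_\ell,\qquad M_{\ell m}=\mathbb E\|\Pi_mP_Xf\|_{\mathcal H}^2 .
$$
By rotation invariance and Schur's lemma, these numbers do not depend on the choice of $f$. For the same reason $\mathbb EP_X=\sum_\ell q_\ell\Pi_\ell$, and $\mathbb E\|\Pi_mP_Xf\|_{\mathcal H}^2=\sum_\ell\|\Pi_\ell f\|_{\mathcal H}^2M_{\ell m}$ for every $f\in\mathcal H$. Separating mean and variance gives
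$$
M=\operatorname{diag}(q^2)+V,\qquad V_{\ell m}\ge0,\qquad\sum_mV_{\ell m}=p_\ell q_\ell . \tag{3}
$$
These matrices act on sequences by $(Mg)(\ell)=\sum_mM_{\ell m}g(m)$. Since $D_\ell M_{\ell m}=\mathbb E\|\Pi_mP_X\Pi_\ell\|_{\rm HS}^2$, the matrix $M$ is symmetric for $\langle g,g'\rangle=\sum_\ell D_\ell g(\ell)g'(\ell)$.

## 4 Learning curves for arbitrary sample sizes

Recall $T,\Phi^\uparrow,\Phi^\downarrow$ from (1), and write $\tau_{[j,k]}=\tau_j+\dots+\tau_k$. Both imbalances are at least $1$, and reversing the schedule exchanges them.

**Theorem 1.** *For every $K\ge1$ and all sample sizes $N_1,\dots,N_K$,*
$$
c\,T^{-\beta}e^{c(\Phi^\uparrow+\Phi^\downarrow)}+c\,\sigma^2e^{c\Phi^\downarrow}\;\le\;E_K\;\le\;T^{-\beta}e^{C(\Phi^\uparrow+\Phi^\downarrow)}+\sigma^2e^{C\Phi^\downarrow}.
$$

Joint training on $n$ noiseless samples is the case $K=1$ and has error $\asymp n^{-1-2/d}$. We use it as the benchmark. Theorem 1 follows from a statement about individual targets.

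**Theorem 2.** *There is a constant $\Lambda$ such that, for every schedule and every $\bar f\in L^2$,*
$$
E_K(\bar f)=\sum_\ell A_\ell\|\Pi_\ell\bar f\|^2+R\sigma^2,
$$
*where $A_\ell$ and $R$ do not depend on $\bar f$ and satisfy*
$$
A_\ell\le e^{C\Phi^\downarrow}\frac{t_\ell}{t_\ell+T}\ \text{ for all }\ell,\qquad
A_\ell\ge\tfrac12e^{c\Phi^\downarrow}\ \text{ if }t_\ell\ge\Lambda T,\qquad
1+R=\lim_{\ell\to\infty}A_\ell\ge e^{c\Phi^\downarrow}.
$$

The proofs are in Sections B and C. They use the following lemma, proved in Section A, in place of the replica calculation. Let $G_s(\ell)=t_\ell/(t_\ell+s)^2$, so that $G_0=\eta$.

**Lemma 3.** *Consider one task with $n$ samples, and let $\tau=n^\alpha$.*

*(a) $q_\ell\le(1+c\tau/t_\ell)^{-1}$ and $p_\ell\le C\tau/t_\ell$.*

*(b) $VG_s\le C\big(\tfrac{\tau}{\tau+s}\big)^\beta G_\tau$ for every $s\ge0$.*

*(c) There is a constant $\Lambda\ge1$ such that $\sum_{m:\,t_m\ge s}V_{\ell m}\eta_m\ge c\,(\tau/s)^\beta\eta_\ell$ whenever $t_\ell\ge s\ge\Lambda\tau$.*

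**Spectral picture.** A task learns the modes with $t_\ell\lesssim\tau$. Error in higher modes survives the task and also acts as label noise. Fitting this noise creates new error, of which a fraction of order $(\tau/s)^\beta$ lies in modes with $t_m\ge s$. If $s$ is the remaining training time, that part is never removed, and it acts as noise for all later tasks. Task $k$ therefore multiplies the persistent error by a factor $1+O((\tau_k/\tau_{[k,K]})^\beta)$. The main difficulty is to show that error which is created and later removed does not change this accounting.

### 4.1 Self-knowledge transfer

Suppose the last task is a largest one. Then
$$
\Phi^\downarrow\le1+\tau_K^\theta\sum_{k<K}\frac{\tau_k}{\tau_{[k,K]}^\beta}\le1+\tau_K^\theta\int_{\tau_K}^\infty x^{-\beta}dx=d+2 . \tag{4}
$$
If in addition the first task is largest among the others, the same calculation gives $\Phi^\uparrow\le d+3$. Since $T$ does not depend on the order, Theorem 1 gives the following.

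**Corollary 4.** *Given any tasks, put the largest last and the second largest first. For any order of the others, $E_K\asymp T^{-\beta}+\sigma^2$. This is optimal over all orders up to a constant factor. In particular, $K$ tasks of equal size $N$ have*
$$
E_K\asymp K^{-(d+2)/(d+1)}N^{-(d+2)/d}+\sigma^2,
$$
*uniformly in $K$ and $N$.*

### 4.2 Negative transfer by growing tasks

Fix $r>1$. Let $N_k=\lceil r^{k-1}\rceil$, $n=\sum_{k\le K}N_k$ and $\Delta_r=(1-r^{-\alpha})^\beta/\log r$. As $K\to\infty$, we have $T=n^{\alpha+o(1)}$ and $\Phi^\uparrow=(\Delta_r+o(1))\log n$. The other imbalance is bounded by (4).

**Corollary 5.** *For this schedule and $\sigma=0$,*
$$
n^{-1-2/d+c\Delta_r-o(1)}\le E_K\le n^{-1-2/d+C\Delta_r+o(1)} .
$$

Training on the last task alone gives $n^{-1-2/d+o(1)}$. Earlier training on correct labels thus worsens the exponent for every growth ratio. Smoothness of the target does not prevent this.

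**Proposition 6.** *Let $\sigma=0$ and let $\bar f\ne0$ be any $C^\infty$ function. The bounds of Theorem 1 hold for $E_K(\bar f)$, up to positive prefactors that may also depend on $\bar f$ and $N_1$.*

The proof is in Section C. For comparison, Lemma 3(a,b) shows that a single task of size $n$ learns such a target with error $O(n^{-2-2/d})$.

### 4.3 Self-knowledge forgetting

Starting from a pretrained model amounts to replacing $\bar f$ by that model's error. Hence $\sup_\ell A_\ell$ is the largest factor by which noiseless training on the correct target can multiply the test error. Theorem 2 gives a criterion for it.

**Corollary 7.** *For every schedule, $\log\sup_\ell A_\ell\asymp\log(1+R)\asymp\Phi^\downarrow$. Thus the following are equivalent for any family of schedules: bounded worst-case forgetting, bounded noise variance, and bounded $\Phi^\downarrow$.*

As an example, reverse the schedule of Corollary 5, so that $\Phi^\downarrow=(\Delta_r+o(1))\log n$. Theorems 1 and 2 give three conclusions.

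- Without noise, the first task already achieves the rate of joint training. The later tasks multiply the error by at least $n^{c\Delta_r-o(1)}$.
- With noise, each task alone would have bounded variance. The sequence has variance at least $\sigma^2n^{c\Delta_r-o(1)}$.
- Suppose a fixed target has $\sum_{t_\ell\ge s}\|\Pi_\ell\bar f\|^2\ge s^{-b}$ for large $s$, where $0<\alpha b<c\Delta_r$. Then $E_K(\bar f)\to\infty$ even though every label is exact.

## 5 Learning curves on a data stream

Now let noiseless samples arrive one at a time, and let the learner choose a schedule in advance. Put $n_k=N_1+\dots+N_k$. After $m$ samples, the available model is $f_{k(m)}$, where $k(m)=\max\{k\ge0:n_k\le m\}$. Up to constants, the best achievable ratio to joint training over a horizon $n$ is
$$
\Gamma(n)=\inf_{N_1,N_2,\dots}\ \max_{1\le m\le n}\ m^{1+2/d}E_{k(m)} .
$$

**Theorem 8.** *For $n\ge3$, $\Gamma(n)\asymp(\log n)^{1+2/d}$. This order is attained by $N_1=1$ and $N_{k+1}=\lceil n_k/(\log n)^{d+1}\rceil$.*

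Thus $m$ samples learned sequentially can be made worth $m/\log n$ samples learned jointly, at all times up to $n$, and no schedule does better. Slower growth reduces the training time, while faster growth accumulates imbalance. The unknown constants in the exponent of Theorem 1 affect only the prefactor of $\Gamma(n)$. The proof is in Section D.

## 6 Discussion

The constant-factor losses found by Karakida and Akaho compound, and the imbalances (1) measure how much. The sizes and order of tasks can therefore decide the scaling exponent, and whether overfitting is tempered, even when there is no distribution shift.

The results have limits. They concern expected error, uniform inputs and a common target, and the proof uses $d\ge3$. We bound the shift of the exponent in Corollary 5 within constant factors but do not compute it. Its exact value, high-probability versions of the lower bounds, and the effect of regularization or partial replay are not addressed here.

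## References

- Agaskar, Wang and Lu (2014). Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities. GlobalSIP.
- Ash and Adams (2020). On warm-starting neural network training. arXiv:1910.08475.
- Attia, Schliserman, Sherman and Koren (2025). Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274.
- Barzilai and Shamir (2024). Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
- Bennani, Doan and Sugiyama (2020). Generalisation guarantees for continual learning with orthogonal gradient descent. Preprint.
- Berthier, Bach and Gaillard (2020). Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. NeurIPS.
- Bietti and Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. ICLR.
- Bordelon, Canatar and Pehlevan (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. ICML.
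- Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT.
- Doan et al. (2021). A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. AISTATS.
- Evron et al. (2025). From continual learning to SGD and back. arXiv:2504.04579.
- Haas, Holzmüller, von Luxburg and Steinwart (2023). Mind the spikes. NeurIPS.
- Karakida and Akaho (2022). Learning curves for continual learning in neural networks: self-knowledge transfer and forgetting. ICLR.
- Li, Chen, Huang, Wang and Wu (2025). Functional scaling laws in kernel regression. arXiv:2509.19189.
- Lin, Ju, Liang and Shroff (2023). Theory on forgetting and generalization of continual learning. arXiv:2302.05836.
- Mallinar et al. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.
- Paquette, Lee, Pedregosa and Paquette (2021). SGD in the large. COLT.
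- Rakhlin and Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT.
- Schaback (2018). Superconvergence of kernel-based interpolation. J. Approx. Theory.
- Wang et al. (2026). Fast catch-up, late switching. arXiv:2602.14208.
- Zhao, Su and Yang (2025). High-dimensional asymptotics of generalization performance in continual ridge regression. arXiv:2508.15494.

# Supplementary Materials

## A Proof of Lemma 3

### A.1 Notation and basic estimates

Write $|x-y|$ for geodesic distance, $k_x=\Theta(x,\cdot)$, and $I_X=1-P_X$ for minimum-norm interpolation. Let $D_\ell Q_\ell(x,y)$ be the kernel of $\Pi_\ell$. As a function of $|x-y|$, $Q_\ell$ is an even trigonometric polynomial of degree $\ell$, bounded by $1$ and equal to $1$ at zero. Bernstein's inequality gives $1-Q_\ell(x,y)\le\ell^2|x-y|^2/2$. Also $Q_\ell(x,y)\to0$ as $\ell\to\infty$ if $x\ne\pm y$.

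Define
$$
\Theta_X(x,y)=\langle P_Xk_x,P_Xk_y\rangle_{\mathcal H},\qquad v_X(x)=\Theta_X(x,x),\qquad\delta_X(x)=1\wedge\operatorname{dist}(x,X).
$$
For $X=\{x_1,\dots,x_n\}$, put $\delta_i=\delta_{X\setminus\{x_i\}}(x_i)$.

**Bumps.** Fix a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[1/3,\infty)$. For radii $0<r_i\le\delta_i$, the functions $b_i=\chi(|\cdot-x_i|/r_i)$ have disjoint supports. The squared norm of $\sum_iz_ib_i$ in the Sobolev space of order $j\in\{0,d+1\}$ is therefore $\lesssim\sum_iz_i^2r_i^{d-2j}$. Interpolating the linear map $z\mapsto\sum_iz_ib_i$ halfway between these two bounds gives
$$
\Big\|\sum_iz_ib_i\Big\|^2\lesssim\sum_iz_i^2r_i^d,\qquad\Big\|\sum_iz_ib_i\Big\|_{\mathcal H}^2\lesssim\sum_i\frac{z_i^2}{r_i}. \tag{S.1}
$$

We have $v_X(x)=\sup\{g(x)^2:\|g\|_{\mathcal H}\le1,\ g|_X=0\}$, so a single bump shows $v_X\gtrsim\delta_X$. Conversely, $v_X(x)\le\Theta(x,x)$, and for $y\in X$,
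$$
v_X(x)\le\|k_x-k_y\|_{\mathcal H}^2\lesssim\sum_\ell(1+\ell)^{-2}\min(1,\ell^2|x-y|^2)\lesssim|x-y| .
$$
Hence
$$
v_X(x)\asymp\delta_X(x). \tag{S.2}
$$

Let $X$ be a sample of size $n$ and put $h=n^{-1/d}$, so that $\tau=n/h=h^{-(d+1)}$. Given $x_i$, the expectation of $1/(\delta_i\wedge h)$ is at most $1/h+n\int_{|y-x_i|<h}|y-x_i|^{-1}dy\lesssim1/h$. Comparing $I_Xg$ with an interpolant made of bumps, we obtain for all $g\in L^2$
$$
\mathbb E\|I_Xg\|_{\mathcal H}^2\lesssim\mathbb E\sum_i\frac{g(x_i)^2}{\delta_i\wedge h}\lesssim\tau\|g\|^2 . \tag{S.3}
$$

**A fixed mode.** For the rest of Section A, fix a harmonic $f$ of degree $\ell$ with $\|f\|_{\mathcal H}=1$. Put $t=t_\ell$, so that $\|f\|^2=1/t$, and let
$$
u=\tau G_\tau(\ell)\asymp\min(\tau/t,\ t/\tau).
$$
In this section we write $p_n,q_n$ for $p_\ell,q_\ell$ at sample size $n$. The sequence $q_n$ is nonincreasing. Changing $n$ by at most two changes $h,\tau,u$ by bounded factors.

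Write $I_Xf=\sum_{x\in X}a_x^Xk_x$ and $e_X=P_Xf$, and abbreviate $a_i=a^X_{x_i}$. If $Y$ is disjoint from $X$, applying $P_X$ to $I_{X\cup Y}f$ and evaluating on $Y$ gives
$$
e_X(x)=\sum_{y\in Y}a_y^{X\cup Y}\Theta_X(x,y)\qquad(x\in Y). \tag{S.4}
$$
In particular $|e_X(x)|\asymp|a_x^{X\cup\{x\}}|\,\delta_X(x)$.

Finally, put
$$
W_m=\mathbb E\|\Pi_mI_Xf\|_{\mathcal H}^2=V_{\ell m}+p_n^2\mathbf 1_{m=\ell},\qquad\Psi(s)=\sum_mW_m\frac{t_m}{t_m+s}.
$$

### A.2 Weighted sums of coefficients

For $0<\rho\le1$, let $r_i=\delta_i\wedge\rho$, $S(\rho)=\sum_ia_i^2r_i$ and $b=\sum_ia_ir_ib_i$. By the reproducing property and (S.1),
$$
S(\rho)=\langle I_Xf,b\rangle_{\mathcal H},\qquad\|b\|_{\mathcal H}^2+\rho^{-(d+1)}\|b\|^2\lesssim S(\rho). \tag{S.5}
$$
Cauchy–Schwarz gives $S(\rho)\lesssim\|I_Xf\|_{\mathcal H}^2$. Alternatively, write $I_Xf=f-P_Xf$ and use $|\langle f,b\rangle_{\mathcal H}|\le\sqrt t\,\|b\|$. This gives $S(\rho)\lesssim t\rho^{d+1}+\|P_Xf\|_{\mathcal H}^2$.

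With $J_n=\mathbb ES(h)$, these two bounds and (S.3) yield
$$
J_n\lesssim p_n\lesssim\tau/t,\qquad J_n\lesssim q_n+t/\tau . \tag{S.6}
$$
We also have
$$
p_n^2\lesssim J_n\,\tau/t,\qquad\Psi(s)\gtrsim\mathbb ES(s^{-\theta})\ge(\tau/s)^\theta J_n\quad(s\ge\tau). \tag{S.7}
$$
For the first bound, apply Cauchy–Schwarz and (S.3) to $p_n=\mathbb E\sum_ia_if(x_i)$. For the second, apply Cauchy–Schwarz in (S.5) with the spectral weights $1+s/t_m$, and use $\delta\wedge\rho\ge(\rho/h)(\delta\wedge h)$ for $\rho\le h$.

### A.3 Holes in the sample

We claim that
$$
\mathbb E\|e_X\|^2\lesssim(J_{n+1}+J_{n+2})/\tau . \tag{S.8}
$$
Let $x$ be an independent uniform point and $\delta=\delta_X(x)$. On $\{\delta\le h\}$, (S.4) gives $e_X(x)^2\lesssim h\,(a_x^{X\cup\{x\}})^2(\delta\wedge h)$. By exchangeability, this event contributes $\lesssim hJ_{n+1}/n=J_{n+1}/\tau$.

On $\{\delta>h\}$, insert a second point $y$ in the annulus $\delta/4<|x-y|<\delta/3$, which has measure $\asymp\delta^d$. Equations (S.2) and (S.4) give $e_X(x)^2\lesssim\delta^2(a_x^2+a_y^2)$, with coefficients computed for $X\cup\{x,y\}$. In this enlarged sample, $x$ and $y$ are each other's nearest neighbors, at distance greater than $h/4$. Call this property $\mathcal P$.

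Average over the annulus and use $\delta^{2-d}\le h^{2-d}$. With $y$ now independent and uniform on the sphere,
$$
\mathbb E\big[e_X(x)^2;\ \delta>h\big]\lesssim h^{2-d}\,\mathbb E\big[a_x^2+a_y^2;\ \mathcal P\big]\lesssim h^{2-d}\frac{J_{n+2}}{n^2h}=\frac{J_{n+2}}\tau .
$$
The second inequality holds by exchangeability, because each point almost surely has only one nearest neighbor. This proves (S.8).

Jensen's inequality gives $\mathbb E\|e_X\|^2\ge q_n^2/t$. By (S.6) and (S.8), $q_n^2\lesssim(t/\tau)(q_n+t/\tau)$, so $q_n\lesssim t/\tau$. Substituting back,
$$
J_n\lesssim u,\qquad\mathbb E\,e_X(x)^2\lesssim\frac u\tau,\qquad\mathbb E\,\frac{e_X(x)^2}{\delta_X(x)}\lesssim\frac un . \tag{S.9}
$$
For the last bound, use the middle one on $\{\delta>h\}$, and use (S.4) with $J_{n+1}\lesssim u$ on $\{\delta\le h\}$.

For $n\ge3$, (S.6) and (S.8) also give $q_n^2\le q_{n-2}^2\lesssim(t/\tau)p_n$. Hence $p_n\gtrsim\min(1,\tau/t)$. For $n\le2$ the same bound follows from $p_n\ge p_1=\|f\|^2/\Theta(x,x)$. Use this bound when $\tau/t$ is below a large constant, and $q_n\lesssim t/\tau$ otherwise. Together with (S.6), this proves **part (a)**.

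### A.4 Clusters in the sample

The sum $J_n$ gives little weight to points that are close together. We now remove that weight. Let $\kappa\in(0,1)$ be a constant to be chosen, and define
$$
\rho=\kappa h,\qquad\omega(x,y)=(1-|x-y|/\rho)_+,\qquad\nu_i=\sum_{j=1}^n\omega(x_i,x_j),\qquad Z_n=\mathbb E[a_1^2\nu_1].
$$
We claim that, for a suitable $\kappa$,
$$
Z_n\lesssim\frac u{nh}. \tag{S.10}
$$
This is immediate for $n=1$. Let $n\ge2$. Until $\kappa$ is fixed, implicit constants do not depend on it.

Either $\delta_1\ge\rho/2$ or $\sum_{j\ne1}\omega(x_1,x_j)\ge1/2$. Consequently
$$
Z_n\le\frac{2J_n}{n\rho}+3n\,\mathbb E\big[a_x^2\,\omega(x,y)\big],
$$
where the sample is written as $X'\cup\{x,y\}$ with $|X'|=n-2$. Put $e=e_{X'}$, $\delta=\delta_{X'}$ and $\xi=|x-y|$. Only $\xi<\rho$ matters. Since
$$
e_{X'\cup\{y\}}(x)=e(x)-e(y)\,\Theta_{X'}(x,y)/v_{X'}(y),
$$
equations (S.2) and (S.4) give
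$$
a_x^2\lesssim\frac{e(x)^2+e(y)^2\delta(x)/\delta(y)}{\min(\delta(x),\xi)^2}.
$$

*Case $\delta(x)\ge\xi$.* Using $\delta(x)\le\delta(y)+\xi$, we get
$$
a_x^2\lesssim\frac{e(x)^2+e(y)^2}{\xi^2}+\frac{e(y)^2}{\xi\,\delta(y)} .
$$
The singularity $\xi^{-2}$ is integrable because $d\ge3$. By (S.9), the contribution to $Z_n$ is
$$
\lesssim n\Big(h^{d-2}\frac u\tau+h^{d-1}\frac un\Big)\lesssim\frac u{nh}.
$$
When $X'$ is empty, the bounds used here hold because $e=f$, $\delta=1$ and $u\asymp1/t$.

*Case $\delta(x)<\xi$.* Now $\delta(y)<2\rho$, so (S.4) gives
$$
a_x^2\lesssim\big(a_x^{X'\cup\{x\}}\big)^2+\big(a_y^{X'\cup\{y\}}\big)^2\frac{\rho}{\delta(x)} .
$$
The first term contributes $\lesssim n\rho^dZ_{n-1}$. For the second, apply $\omega(x,y)\le\omega(z,y)+|x-z|/\rho$ to the point $z\in X'$ nearest to $x$. This gives
$$
\frac{\rho\,\omega(x,y)}{\delta(x)}\le1+\sum_{z\in X'}\omega(z,y)\frac\rho{|x-z|}.
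$$
The integral of the right side over $\{x:|x-y|<\rho\}$ is $\lesssim\rho^d\big(1+\sum_z\omega(z,y)\big)$. The radius in the definition of $Z_{n-1}$ is at least $\rho$, so this term also contributes $\lesssim n\rho^dZ_{n-1}$.

Altogether,
$$
Z_n\le C\kappa^{-1}\frac u{nh}+C\kappa^dZ_{n-1}.
$$
Consecutive values of $u/(nh)$ have bounded ratio. Fixing $\kappa$ small enough proves (S.10) by induction.

### A.5 Spectrum of the interpolant

Let $s\ge\tau$, so that $s^{-\theta}\le h$. We have $\Psi(s)=\mathbb E\sum_{i,j}a_ia_j\Theta^{(s)}(x_i,x_j)$, where the kernel $\Theta^{(s)}$ has eigenvalues $1/(t_m+s)$.

Let $\mathcal A_r$ be the operator that averages over caps of radius $r$. Its eigenvalue in degree $m$ is the average of $Q_m$ over a cap, which is at least $1/2$ if $mr\le1$. Therefore $\int_0^{s^{-\theta}}r^d\mathcal A_r^2\,dr$ has eigenvalues $\gtrsim1/(t_m+s)$. Its kernel is nonnegative, is $\lesssim s^{-\theta}$, and vanishes at distances greater than $2h$. Comparing the two quadratic forms gives
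$$
\Psi(s)\lesssim s^{-\theta}\,\mathbb E\sum_{|x_i-x_j|\le2h}|a_ia_j|\le s^{-\theta}\,\mathbb E\sum_ia_i^2\nu_i\sum_{j:\,|x_i-x_j|\le2h}\frac1{\nu_j}.
$$
Here we used $2|a_ia_j|\le a_i^2\nu_i/\nu_j+a_j^2\nu_j/\nu_i$.

Within any ball of radius $\kappa h/4$, all pairs have $\omega\ge1/2$, so the sum of $1/\nu_j$ is at most $2$. A bounded number of such balls covers a ball of radius $2h$. Thus (S.10) gives
$$
\Psi(s)\lesssim s^{-\theta}nZ_n\lesssim(\tau/s)^\theta u\qquad(s\ge\tau). \tag{S.11}
$$

For $s\ge\tau$, it follows that $(VG_s)(\ell)\le\Psi(s)/s\lesssim(\tau/s)^\beta G_\tau(\ell)$. For $s\le\tau$, (S.9) gives $(VG_s)(\ell)\le(M\eta)(\ell)=\mathbb E\|e_X\|^2\lesssim G_\tau(\ell)$. This proves **part (b)**.

Now let $t\ge\tau$. By part (a), (S.7) and (S.11), $\Psi(s)\asymp(\tau/s)^\theta\tau/t$ for all $s\ge\tau$. For any $L>1$, splitting the sum at $s$ and $L^2s$ gives
$$
\Psi(Ls)\le\frac2L\Psi(s)+\sum_{s\le t_m\le L^2s}W_m+2\Psi(L^2s).
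$$
Relative to $\Psi(s)$, the left side has order $L^{-\theta}$, and the outer terms on the right have orders $L^{-1}$ and $L^{-2\theta}$. For a large constant $L$, the middle sum is therefore $\gtrsim(\tau/s)^\theta\tau/t$.

Replacing $W_m$ by $V_{\ell m}$ loses at most $p_n^2\lesssim(\tau/t)^2$. This is at most half of that lower bound when $t\ge s\ge\Lambda\tau$ and $\Lambda$ is large. Finally, $\eta_m\ge1/(L^2s)$ throughout the sum. This proves **part (c)**. ∎

## B Proof of Theorem 2

### B.1 Renewal expansion and the noise term

From now on, a subscript $k$ on $M,V,p,q,P$ refers to task $k$. Put $T_k=\tau_{[k,K]}$ and $T_{K+1}=0$. Define $g_{K+1}=\eta$ and $g_k=M_kg_{k+1}$. These sequences are nonnegative and bounded. Iterating (3) gives
$$
g_j=g_{K+1}\prod_{i\ge j}q_i^2+\sum_{k\ge j}\Big(\prod_{j\le i<k}q_i^2\Big)V_kg_{k+1}, \tag{S.12}
$$
where products of sequences are pointwise.

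Let $U_k=\Theta(\cdot,X_k)\Theta(X_k,X_k)^{-1}$, a map from $\mathbb R^{N_k}$ to $\mathcal H$. For $\bar f\in\mathcal H$,
$$
\bar f-f_K=P_K\cdots P_1\bar f-\sum_kP_K\cdots P_{k+1}U_k\varepsilon_k .
$$
Cross terms have mean zero. By Section 3.2 and the independence of the tasks, the formula of Theorem 2 holds with
$$
A_\ell=t_\ell\,g_1(\ell),\qquad R=\sum_k\mathbb E\operatorname{tr}(U_k^*\hat g_{k+1}U_k),\qquad\text{where }\hat g=\sum_mg(m)\Pi_m .
$$
By (S.3), the noiseless error depends continuously on $\bar f\in L^2$ in mean square. The formula therefore extends to $L^2$ by density.

Let $Q_\ell(X_k)$ be the Gram matrix of $Q_\ell$ on $X_k$. Averaging over an orthonormal basis of degree $\ell$ gives
$$
t_\ell(V_kg_{k+1})(\ell)=\mathbb E\operatorname{tr}\big(U_k^*\hat g_{k+1}U_k\,Q_\ell(X_k)\big)-t_\ell\,p_k(\ell)^2g_{k+1}(\ell).
$$
As $\ell\to\infty$, the last term vanishes by Lemma 3(a). The matrix $Q_\ell(X_k)$ has norm at most $N_k$ and tends to the identity almost surely. Moreover, $\operatorname{tr}U_k^*U_k=\operatorname{tr}\Theta(X_k,X_k)^{-1}\asymp\sum_i1/\delta_i$ is integrable. Dominated convergence and (S.12) give $\lim_\ell A_\ell=1+R$.

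### B.2 Lower bound

For use in Proposition 6, we allow the terminal sequence $g_{K+1}=\eta\mathbf 1_{t\ge t_*}$ with any $t_*\ge0$. Put
$$
s_k=\Lambda(T_k+t_*),\qquad\phi_k=\Big(\frac{\tau_k}{T_k+t_*}\Big)^\beta,\qquad\gamma_k=\inf_{t_\ell\ge s_k}t_\ell\,g_k(\ell).
$$
Then $\gamma_{K+1}=1$. By Lemma 3(a), we may enlarge $\Lambda$ so that $\prod_{i\ge j}q_i(\ell)^2\ge1/2$ whenever $t_\ell\ge s_j$.

We have $g_{k+1}\ge\gamma_{k+1}\eta\mathbf 1_{t\ge s_k}$. Hence (S.12) and Lemma 3(c) give
$$
\gamma_j\ge\frac12\Big(1+c\sum_{k\ge j}\phi_k\gamma_{k+1}\Big).
$$
By downward induction, $\gamma_j\ge\frac12\prod_{k\ge j}(1+c\phi_k/2)$. Since $\phi_k\le1$, decreasing $c$ gives
$$
t_\ell\,g_1(\ell)\ge\tfrac12\exp\Big(c\sum_k\phi_k\Big)\qquad\text{if }t_\ell\ge\Lambda(T+t_*). \tag{S.13}
$$
As $\ell\to\infty$, the products in (S.12) tend to $1$, so the same calculation bounds the limit without the leading factor $1/2$. Taking $t_*=0$ proves both lower bounds of Theorem 2.

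### B.3 Upper bound

Here $g_{K+1}=\eta$. Iterating Lemma 3(b) directly would lose a constant at every step. We avoid this loss by using the exact row sums in (3).

**Step 1: a scalar renewal inequality.** By Lemma 3(a), we can choose $C_0$ with $2p_kq_k\le C_0\tau_kG_{\tau_k}$. Define
$$
w_k=\min(1-q_k^2,\ C_0\tau_kG_{\tau_k}),\qquad y_k=\sup_\ell\frac{(V_kg_{k+1})(\ell)}{w_k(\ell)} .
$$
Then $w_k\asymp\tau_kG_{\tau_k}$ and $V_k\mathbf 1=p_kq_k\le w_k/2$. In particular $y_k$ is finite.

For $0\le j<k\le K$, put $\pi_{jk}=w_k\prod_{j<i<k}q_i^2$. Then
$$
\sum_{k>j}\pi_{jk}\le1,\qquad\pi_{jk}\lesssim\tau_kG_{\tau_{[j+1,k]}},\qquad g_{j+1}\le CG_{T_{j+1}}+\sum_{k>j}y_k\pi_{jk}. \tag{S.14}
$$
The first bound follows by telescoping. For the second, Lemma 3(a) gives $\prod_{i\in I}q_i\le(1+c\sum_{i\in I}\tau_i/t)^{-1}$ for any set $I$ of tasks, and we use $(t+a)(t+b)\ge t(t+a+b)$. The third follows from the same product bound and (S.12).

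For each $j\ge1$, choose $\ell_j$ attaining the supremum $y_j$ within a factor $6/5$. Put $B_{jk}=\frac65(V_j\pi_{jk})(\ell_j)/w_j(\ell_j)$. Applying $V_j$ to (S.14) and using Lemma 3(b), we get
$$
y_j\le C\frac{\tau_j^\theta}{T_j^\beta}+\sum_{k>j}B_{jk}y_k,\qquad\sum_{k>j}B_{jk}\le\frac35,\qquad B_{jk}\lesssim\frac{\tau_j^\theta\tau_k}{\tau_{[j,k]}^\beta}. \tag{S.15}
$$

**Step 2: a Markov chain on tasks.** Let $\zeta=0.95$, so that $\zeta^{-\beta}<1.11$. Define
$$
Y_j=1+\sum_{k\ge j}\tau_ky_k,\qquad z_j=\frac{y_jT_j^\beta}{Y_{j+1}} .
$$
If $T_k<\zeta T_j$, then $\tau_{[j,k]}\ge(1-\zeta)T_j$. Such indices contribute $\lesssim\tau_j^\theta T_j^{-\beta}Y_{j+1}$ to (S.15). For the other indices, $y_k\le\zeta^{-\beta}z_kY_{j+1}T_j^{-\beta}$. Thus
$$
z_j\le C\tau_j^\theta+\sum_{k>j}\tilde B_{jk}z_k,\qquad\tilde B=\zeta^{-\beta}B,\qquad\sum_k\tilde B_{jk}\le0.7 .
$$
View $\tilde B$ as the transition matrix of a killed chain moving forward through the tasks. From any state, it visits at most $10/3$ states in expectation. Iterating the inequality gives
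$$
z_j\lesssim\mathbb E_j\sum_{k\text{ visited}}\tau_k^\theta\lesssim T_j^\theta . \tag{S.16}
$$

Call a visited task a *record* if no previously visited task is larger. Let $H_{jk}$ be the probability that the chain started at $j$ visits $k$ as a record. Charge every visit to the latest record. The Markov property then gives
$$
z_j\lesssim\sum_{k\ge j}\tau_k^\theta H_{jk}. \tag{S.17}
$$

**Step 3: the probability of a record.** We claim that
$$
\sum_{j\le k}\tau_jH_{jk}\lesssim\tau_k . \tag{S.18}
$$
The proof separates short and long jumps, as is usual for heavy-tailed random walks. Fix $k$. For a constant $L\ge1$, put $F(j)=\min\{1,(L\tau_k/\tau_{[j,k]})^\beta\}$. Comparison with an integral gives
$$
\sum_{j\le k}\tau_jF(j)\le\int_0^\infty\min\{1,(L\tau_k/x)^\beta\}\,dx=(d+2)L\tau_k .
$$
It therefore suffices to prove $H_{jk}\le F(j)$, which we do by downward induction on $j$.

The bound is trivial if $F(j)=1$, and $H_{jk}=0$ if $\tau_j>\tau_k$. Otherwise $H_{jk}\le\sum_{j<i\le k}\tilde B_{ji}F(i)$ by the induction hypothesis. Indices with $\tau_{[i,k]}\ge\zeta\tau_{[j,k]}$ contribute at most $0.7\zeta^{-\beta}F(j)\le0.8F(j)$. The remaining indices have $\tau_{[j,i]}\ge(1-\zeta)\tau_{[j,k]}$. By (S.15) and $\tau_j\le\tau_k$, they contribute
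$$
\lesssim\frac{\tau_k^\theta}{\tau_{[j,k]}^\beta}\sum_{i\le k}\tau_iF(i)\lesssim L^{-\theta}F(j).
$$
A large constant $L$ closes the induction and proves (S.18).

**Step 4: conclusion.** We have $Y_j=Y_{j+1}(1+\tau_jz_jT_j^{-\beta})$. Using (S.17), (S.18) and $T_j\ge T_k$ for $j\le k$,
$$
\log Y_1\le\sum_j\frac{\tau_jz_j}{T_j^\beta}\lesssim\sum_k\frac{\tau_k^\theta}{T_k^\beta}\sum_{j\le k}\tau_jH_{jk}\lesssim\Phi^\downarrow .
$$
Now use (S.14) with $j=0$. Since $\pi_{0k}(\ell)\lesssim\tau_k/(t_\ell+\tau_{[1,k]})$, we get $g_1(\ell)\lesssim Y_1/t_\ell$.

For a second bound, split the sum in (S.14). If $T_k\ge T/2$, then $y_k\lesssim Y_1/T$ by (S.16), and the weights $\pi_{0k}$ sum to at most one. If $T_k<T/2$, then $\tau_{[1,k]}>T/2$ and $\pi_{0k}\lesssim\tau_k/T$. Thus $g_1(\ell)\lesssim Y_1/T$.

Combining the two bounds and using $\Phi^\downarrow\ge1$ gives $g_1(\ell)\le e^{C\Phi^\downarrow}/(t_\ell+T)$. ∎

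## C Proofs of Theorem 1 and Proposition 6

### C.1 Random targets

Theorem 2 bounds the noise term from both sides, so let $\sigma=0$. Then
$$
E_K=\langle\eta,M_1\cdots M_K\eta\rangle .
$$
Each $M_k$ is symmetric, so $E_K$ is unchanged when the schedule is reversed. By (2), for $s\gtrsim1$,
$$
\sum_{t_\ell\ge s}D_\ell\eta_\ell^2\asymp\sum_\ell\frac{D_\ell}{(t_\ell+s)^2}\asymp s^{-\beta}. \tag{S.19}
$$

Theorem 2 and (S.19) give $E_K\gtrsim T^{-\beta}e^{c\Phi^\downarrow}$. Reversal gives the same bound with $\Phi^\uparrow$. Their geometric mean is the required lower bound.

For the upper bound, choose $m$ with $\tau_{[1,m]}\ge T/2$ and $\tau_{[m,K]}\ge T/2$. We apply Theorem 2 to final segments of the schedule, whose imbalance is at most $\Phi^\downarrow$, and to reversed initial segments, whose imbalance is at most $\Phi^\uparrow$.

If $\tau_m<T/4$, then $\tau_{[m+1,K]}\ge T/4$, and
$$
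E_K=\langle M_m\cdots M_1\eta,\ M_{m+1}\cdots M_K\eta\rangle\lesssim e^{C(\Phi^\uparrow+\Phi^\downarrow)}\sum_\ell\frac{D_\ell}{(t_\ell+T)^2}.
$$
If $\tau_m\ge T/4$, the nonnegativity of the entries of $M_m$ gives
$$
E_K=\langle M_{m-1}\cdots M_1\eta,\ M_mM_{m+1}\cdots M_K\eta\rangle\le e^{C(\Phi^\uparrow+\Phi^\downarrow)}\langle\eta,M_m\eta\rangle ,
$$
and $M_m\eta\lesssim G_{\tau_m}$ by Lemma 3(a,b). In both cases (S.19) finishes the proof. ∎

### C.2 Fixed smooth targets

A smooth target satisfies $\|\Pi_\ell\bar f\|^2=O(D_\ell\eta_\ell^2)$. The upper bound follows by comparison with the random target.

For the lower bound, write $I_{X_1}\bar f=\sum_ia_ik_{x_i}$. A second moment is at least the variance, so
$$
\mathbb E\|\Pi_mP_1\bar f\|_{\mathcal H}^2\ge D_m\eta_m\,\mathbb E\big[a^\top Q_m(X_1)a\big]-p_1(m)^2\|\Pi_m\bar f\|_{\mathcal H}^2 .
$$
The last term is $o(D_m\eta_m)$. By Fatou's lemma, $\liminf_m\mathbb E[a^\top Q_m(X_1)a]\ge\mathbb E|a|^2>0$. Hence there are $c_*,t_*>0$, depending on $\bar f$ and $N_1$, such that
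$$
E_K(\bar f)\ge c_*\langle\eta\mathbf 1_{t\ge t_*},\ M_2\cdots M_K\eta\rangle=c_*\langle M_K\cdots M_2(\eta\mathbf 1_{t\ge t_*}),\ \eta\rangle .
$$
Apply (S.13) and (S.19) to each inner product. The first is $\gtrsim(T+t_*)^{-\beta}e^{c(\Phi^\downarrow-1)}$. For the second, the sum in (S.13) is
$$
\sum_{k\ge2}\Big(\frac{\tau_k}{\tau_{[2,k]}+t_*}\Big)^\beta\ge2^{-\beta}(\Phi^\uparrow-1-t_*),
$$
because $\tau_{[1,k]}\ge t_*$ for $k\ge t_*$. Taking the geometric mean of the two bounds proves the claim. ∎

## D Proof of Theorem 8

Write $S_k=\tau_{[1,k]}$, $\xi_k=\tau_k/S_k$ and $\Phi_k=\sum_{j\le k}\xi_j^\beta$. Comparison with an integral gives $\sum_{n_k\le n}N_k/n_k\le1+\log n$.

### D.1 Upper bound

Put $\lambda=(\log n)^{-(d+1)}$. The stated schedule is nondecreasing, so $\Phi^\downarrow\le d+2$ for every initial segment, by (4). It satisfies $n_{k+1}\le2n_k$ and $N_k\asymp\max(1,\lambda n_k)$. Therefore
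$$
S_k=\sum_{j\le k}N_jN_j^{1/d}\gtrsim n_k\max(1,\lambda n_k)^{1/d},\qquad\xi_k\lesssim\frac{N_k}{n_k}\lesssim\lambda+\frac1{n_k}.
$$
For $n_k\le n$, this gives
$$
\Phi_k\lesssim\sum_{j\le k}\frac{N_j}{n_j}\big(\lambda^\theta+n_j^{-\theta}\big)\lesssim\lambda^\theta\log n+1\lesssim1 .
$$
By Theorem 1, $E_k\lesssim S_k^{-\beta}\lesssim\lambda^{-\beta/d}n_k^{-\alpha\beta}=(\log n/n_k)^{\alpha\beta}$. Since $n_{k(m)}\ge m/2$, the upper bound follows.

### D.2 Lower bound

Suppose a schedule satisfies $m^{\alpha\beta}E_{k(m)}\le B^{\alpha\beta}$ for all $m\le n$. We show that $B\gtrsim\log n$. Taking $m=1$ gives $B\gtrsim1$, so we may assume $B\ge e$.

Set $S_0=1$ and $\Phi_0=0$. By Theorem 1, and by $E_0\asymp1$, there is a constant $c_1>0$ with
$$
m\,e^{c_1\Phi_{k(m)}}\lesssim B\,S_{k(m)}^{1/\alpha}\qquad(1\le m\le n). \tag{S.20}
$$
Let $K=k(n)$. If $K=0$, then $B\gtrsim n$ and we are done. Otherwise we combine (S.20) with $S_k\le n_k^\alpha$ for three choices of $m$.

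- Taking $m=n$ gives $\log n\lesssim\log B+\log S_K$.
- Taking $m=n_K$ gives $\Phi_K\lesssim\log B$.
- Taking $m=n_k-1$ gives $S_k/S_{k-1}\lesssim B^\alpha$ for $1\le k\le K$. If $n_k=1$, this bound is trivial.

At most $4\Phi_K$ indices have $\xi_k>1/2$, and $k=1$ is one of them. Every other index satisfies $\log(S_k/S_{k-1})\le2\xi_k$. Hence
$$
\log n\lesssim(\log B)^2+\sum_{k\le K}\xi_k .
$$

Since $\beta+1/\alpha=2$, Cauchy–Schwarz gives
$$
\Big(\sum_{k\le K}\xi_k\Big)^2\le\Big(\sum_{k\le K}\xi_k^\beta e^{-c_1\Phi_k}\Big)\Big(\sum_{k\le K}\xi_k^{1/\alpha}e^{c_1\Phi_k}\Big).
$$
The first factor is at most $\int_0^\infty e^{-c_1x}dx$, because $\xi_k^\beta=\Phi_k-\Phi_{k-1}$. In the second, $\xi_k^{1/\alpha}=N_k/S_k^{1/\alpha}$, so (S.20) with $m=n_k$ bounds it by $CB\sum_kN_k/n_k\lesssim B\log n$.

We conclude that $\log n\lesssim(\log B)^2+\sqrt{B\log n}$, which implies $B\gtrsim\log n$. ∎
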